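# Solving ControlSynth Neural ODEs: Sharp Runge–Kutta Step Sizes for LMI-Certified Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

ControlSynth Neural ODEs (CSODEs) come with linear matrix inequalities (LMIs) that guarantee convergence for all bounded inputs. The guarantee concerns the exact flow, but the model is run with an explicit solver. We determine how much of it survives. We consider nondecreasing 1-Lipschitz activations, a quadratic certificate with rate $\mu$, a bound $L$ on the central Jacobian, a fixed step $h$, and arbitrary bounded stage inputs. For every irreducible explicit Runge–Kutta method we compute an index $r$ from its tableau. For small $hL$, the rate needed to preserve convergence is exactly of order $L(hL)^r$. The sufficient condition is independent of dimension and width, and the matching counterexamples are tanh networks with at most three states and three neurons. The index is $1$ for forward Euler and $5$ for classical RK4. It is $0$ for fixed-step Dopri5, which fails on one scalar model at every small step size. Kutta's third-order method needs no lower bound on the rate. Explicit Runge–Kutta methods can have this property up to order four and no further, whereas Adams–Bashforth methods have it at arbitrarily high orders.

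## 1 Introduction

Neural ODEs [2] are specified in continuous time and evaluated numerically. Mei, Zheng and Li [1] introduced CSODEs and gave LMI conditions for their convergence, meaning that every bounded input selects one bounded, globally asymptotically stable (GAS) trajectory. Their experiments use forward Euler, and an appendix recommends Dopri5 for its stability. Their theorem covers neither solver.

This leaves open how far the guarantee extends to the model that is actually run. The question matters most when $\kappa=L/\mu$ is large, as it is for multiscale dynamics. Accuracy suggests steps of order $1/L$, but convergence may require much smaller ones.

Our main contribution is a classification of explicit Runge–Kutta (RK) methods for quadratically certified CSODEs, with upper and lower bounds that match up to constants. Linear stability does not predict the answer. Classical RK4 is linearly stable at steps of order $1/L$, yet its worst-case limit here is $\Theta(L^{-1}\kappa^{-1/5})$. Two third-order methods with the same stability polynomial have limits $\Theta(L^{-1}\kappa^{-1/3})$ and $\Theta(L^{-1})$. We also construct a fourth-order method whose limit is independent of $\kappa$, and show that no explicit RK method of higher order has this property. Multistep methods escape that barrier.

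## 2 ControlSynth Neural ODEs and Their Solvers

Stacking the subnetworks of a CSODE gives
$$\dot x=F(x)+g(u),\qquad F(x)=A_0x+\sum_{j=1}^M A_jf_j(W_jx)=A_0x+Af(Wx),\tag{1}$$
where $f$ acts componentwise.

An explicit $s$-stage RK method has a strictly lower triangular matrix $\mathsf A=(a_{ij})$ and weights $\mathbf b$ with $\sum_i b_i=1$. Its nodes are $\mathbf c=\mathsf A\mathbf 1$. Applied to (1), it gives
$$X_{n,i}=x_n+h\sum_j a_{ij}\big(F(X_{n,j})+g_{n,j}\big),\qquad x_{n+1}=x_n+h\sum_i b_i\big(F(X_{n,i})+g_{n,i}\big).\tag{2}$$

In [1], an auxiliary network generates the control and is advanced together with $x$. The stage input $g_{n,i}$ is then the value of $g$ at a stage of that auxiliary system. We therefore allow any bounded array $(g_{n,i})$. Every array in our counterexamples arises from a smooth autonomous auxiliary system integrated by the same method (Lemma 4).

## 3 Related Work

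**Convergence and Stability.** Our certificate is the error LMI of [1, Theorem 1] with its integral and cross multipliers set to zero, a diagonal multiplier in place of the scalar one, and an explicit rate. LMIs of this kind are standard for contracting networks; see [3].

**Nonlinear Contractivity of Solvers.** We use the energy identity of algebraic stability [4]. The closest classical result is that of Dahlquist and Jeltsch [5], who treat explicit methods under a circle condition. That condition excludes undamped rotation, so it gives no step size uniform in $\kappa$ here. The order barrier for positive weights also appears in [5].

Sanz-Serna and Zygalakis [6] show that one midpoint step can expand distances in a convex gradient system. Ranocha and Ketcheson [7] rule out energy stability of nonconfluent explicit methods for general time-varying dissipative problems. The device of switching a coefficient on at a single stage comes from [4, 7]. Here it must be realized by tanh neurons obeying the LMI, and must produce sustained growth at the optimal rate.

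**Linear Problems and Other Tools.** Strong stability for constant dissipative matrices is studied in [8, 9], and power-law step restrictions for skew problems in [10]. The case $\sigma<0$ below reproduces those linear exponents. The conditions $\mathsf M\mathbf 1=\mathsf M\mathbf c=0$ are known from pseudo-symplectic methods [11]. Lemma 3 uses the standard divided-difference argument for sublevel sets. Theorem 2 is a small-gain argument in the tradition of [12].

## 4 Theoretical Results: Convergence Analysis

**Assumption 1.** Every component of $f$ is nondecreasing and 1-Lipschitz.

**Definition 1.** Model (1) is *$(\mu,L)$-certified*, with $\mu>0$, if Assumption 1 holds and there are $P\succ0$ and a diagonal $\Gamma\succ0$ such that
$$\begin{bmatrix}A_0^\top P+PA_0+2\mu P&PA+W^\top\Gamma\\ A^\top P+\Gamma W&-2\Gamma\end{bmatrix}\preceq0,\qquad \big\|A_0+\tfrac12AW\big\|_P\le L.\tag{3}$$
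Here $\|\cdot\|_P$ is the operator norm induced by $(x^\top Px)^{1/2}$.

**Definition 2.** A discretized model is *convergent* if, for every bounded input array indexed by $n\in\mathbb Z$, it has a unique bounded solution and that solution is GAS.

**Assumption 2.** The RK method is *irreducible*: the rows of $\mathsf A$ are distinct, and there is no nonempty set $I$ of stages with $b_i=0$ and $a_{ji}=0$ for all $i\in I$, $j\notin I$.

**Remark 1.** Assumption 2 only excludes duplicated and unused stages. For Dopri5 we omit the seventh stage, which does not enter the update.

Define the symmetric matrix $\mathsf M=(b_ia_{ij}+b_ja_{ji}-b_ib_j)$. Let $m\ge1$ be the least integer with $\mathsf M\mathsf A^{m-1}\mathbf 1\ne0$, which exists by Appendix A. Set
$$v=\mathsf A^{m-1}\mathbf 1,\qquad \nu=\mathsf Mv,\qquad \sigma=v^\top\mathsf Mv .$$

**Definition 3.** The *index* $r$ of the method is given by the following table.

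| Weights | Further condition | $r$ |
|---|---|---|
| some $b_i<0$ | none | $0$ |
| nonnegative, some zero | $\mathbf 1^\top\mathsf M\mathbf 1\ge0$, and $(\mathsf M\mathbf 1)_i=0$ whenever $b_i=0$ | $2$ |
| nonnegative, some zero | otherwise | $1$ |
| all positive | $\sigma<0$ | $2m-1$ |
| all positive | $\sigma=0$ | $2m+1$ |
| all positive | $\sigma>0$ | $\infty$ |

**Convergence Conditions.** The index determines the rate that the solver requires.

**Theorem 1.** *For every explicit RK method satisfying Assumption 2 there are $h_0,c,C>0$, depending only on its tableau, such that the following hold whenever $0<hL\le h_0$.*

*(a) If $1\le r<\infty$ and $\mu\ge CL(hL)^r$, then (2) is convergent for every $(\mu,L)$-certified CSODE. If $r=\infty$, this holds for every $\mu>0$, and each step is a contraction in the $P$-norm.*

*(b) If $r<\infty$ and $0<\mu\le cL(hL)^r$, there are a $(\mu,L)$-certified tanh CSODE, with at most three states and three neurons, and a periodic input array for which (2) has an unstable periodic solution. In particular, (2) is not convergent.*

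The proof is in Appendices B and C. For $1\le r<\infty$ and large $\kappa$, the largest interval of safe steps starting at zero therefore has length $\Theta(L^{-1}\kappa^{-1/r})$.

The proof of (a) rests on the fact that, under (3), the error can depart from one fixed linear motion only by dissipating energy. When $\sigma=0$, completing squares gives only the exponent $2m$. The extra power of $h$ arises because a scalar neuron can supply significant energy only near a zero of its error signal, and such steps are rare.

**Corollary 1.** *Some explicit RK method of order four has $r=\infty$. Every irreducible explicit RK method of order at least five has $r\le2$.*

*Proof.* Section 5 gives the fourth-order method. For the barrier we repeat the classical argument. The fifth-order conditions give
$$\sum_ib_i\big((\mathsf A\mathbf c)_i-c_i^2/2\big)^2=\tfrac1{20}-\tfrac1{10}+\tfrac1{20}=0.$$
The first stage with $c_i\neq0$ has $(\mathsf A\mathbf c)_i=0$, so the weights cannot all be positive. ∎

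**Multistep Solvers.** An explicit linear multistep method has the form $\rho(E)x_n=h\varsigma(E)(F(x_n)+g_n)$, where $E$ is the shift and $\deg\varsigma<\deg\rho$.

**Theorem 2.** *Suppose that, for some $\varrho>0$, all roots of $\rho(\zeta)-z\varsigma(\zeta)$ lie in $|\zeta|<1$ whenever $\operatorname{Re}z<0$ and $|z|\le\varrho$. Then the multistep discretization of every $(\mu,L)$-certified CSODE is convergent for $hL\le\varrho/3$. Such a $\varrho$ exists for the Adams–Bashforth methods of orders $3,4,7,8,11,12,\dots$*

The proof is in Appendix D.

## 5 Examples

| Method | Order | Tableau data | $r$ | Safe $hL$, large $\kappa$ |
|---|---|---|---|---|
| Forward Euler | 1 | $m=1,\ \sigma=-1$ | 1 | $\Theta(\kappa^{-1})$ |
| Midpoint | 2 | $b_1=0,\ (\mathsf M\mathbf 1)_1=1/2$ | 1 | $\Theta(\kappa^{-1})$ |
| Heun | 2 | $m=2,\ \sigma=-1/4$ | 3 | $\Theta(\kappa^{-1/3})$ |
| SSPRK(3,3) | 3 | $m=1,\ \nu=(1,1,-2)/6,\ \sigma=0$ | 3 | $\Theta(\kappa^{-1/3})$ |
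| Kutta | 3 | $m=2,\ \sigma=1/12$ | $\infty$ | $\Theta(1)$ |
| Classical RK4 | 4 | $m=2,\ \nu=(0,-1,1,0)/12,\ \sigma=0$ | 5 | $\Theta(\kappa^{-1/5})$ |
| Method (4) | 4 | $m=3,\ \sigma=1/288$ | $\infty$ | $\Theta(1)$ |
| Dopri5 | 5 | $b_5=-2187/6784$ | 0 | no interval at zero |

**Dopri5.** The model $\dot x=-x-4\tanh x+g(u)$ is $(1,3)$-certified, with $P=1$ and $\Gamma=4$. By Lemma 4, an input can hold its neuron at zero in stage 5 and saturate it in the other stages. As the saturation increases, the multiplier of one step tends to $1+(4|b_5|-1)h+O(h^2)$. Since $4|b_5|>1$, convergence fails for every sufficiently small $h$.

**Kutta's Method.** Here $a_{21}=\frac12$, $a_{31}=-1$, $a_{32}=2$ and $\mathbf b=(1,4,1)/6$. Appendix B.3 shows that $hL\le1/9$ suffices for every certified CSODE.

**A Fourth-Order Method.** Take
$$\mathsf A=\frac14\begin{bmatrix}0&0&0&0&0&0\\1&0&0&0&0&0\\-2&4&0&0&0&0\\2&-4&4&0&0&0\\-1&4&-1&1&0&0\\4&-4&2&-2&4&0\end{bmatrix},\qquad \mathbf b=\frac{(1,4,1,1,4,1)}{12}.\tag{4}$$
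Then
$$\mathbf c=\tfrac14(0,1,2,2,3,4),\qquad \mathsf A\mathbf c=\tfrac14(0,0,1,1,1,2),\qquad \mathsf A^2\mathbf c=\tfrac14(0,0,0,1,0,1).$$
Direct multiplication gives
$$\sum_ib_ia_{ij}=b_j(1-c_j),\qquad \sum_ib_ic_ia_{ij}=b_j\big(\tfrac12-(\mathsf A\mathbf c)_j\big),$$
that is, $\mathsf M\mathbf 1=\mathsf M\mathbf c=0$. With $v=\mathsf A\mathbf c$ we get $\sigma=\frac1{32}-\frac1{36}=\frac1{288}$.

The quadrature is composite Simpson, $\mathbf b^\top v=\frac16$, and $\sum_i b_ic_iv_i=\frac18$. The two remaining fourth-order conditions follow from $\mathsf M\mathbf 1=0$.

## 6 Conclusion

A quadratic CSODE certificate survives explicit RK discretization to an extent fixed by one index of the tableau. In the worst case, Euler needs a factor of order $\kappa$ more steps than Kutta's method or method (4). For fixed-step Dopri5, refining the step does not restore the guarantee.

**Limitations and Future Work.** The bounds are sharp in order, not in their constants. The destabilizing inputs depend on $h$, can be large, and vary within a step, so the lower bounds do not address one fixed smooth input as $h\to0$.

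If stage inputs are restricted to samples $g(u(nh+c_ih))$, part (a) still applies. Part (b) then carries over when the nodes are distinct modulo one, and we do not claim it otherwise. Adaptive steps, deeper subnetworks and certificates with nonzero integral terms are not treated.

## Appendix A: Notation and Preliminary Results

A linear change of coordinates and a rescaling of time give $P=I$ and $L=1$. We write $|\cdot|$ for the Euclidean norm. Constants $c,C$ and those in $O(\cdot)$ depend only on the method unless stated otherwise, and $h$ is sufficiently small. Put $A_c=A_0+\frac12AW$.

**Lemma 1.** *There are matrices $B,G,H$ with $\|B\|^2,\|G\|^2,\|H\|\le2$ and the following property. For any $x,Y$, put $K=F(x+Y)-F(x)$, $y=G^\top Y$ and $z=B^\top Y$. Then there is $w$ with $|w_k|\le|y_k|$ such that*
$$K=HY+e,\qquad e=B(w-z),\qquad 2\langle Y,K\rangle\le-2\mu|Y|^2-D,$$
*where $D=\sum_k(y_k^2+z_k^2-2w_kz_k)$. Moreover, $|e|^2\le2D$ and $|e|\le4|Y|$.*

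*Proof.* Set $\Sigma=(\Gamma/2)^{1/2}$, $G=W^\top\Sigma$ and $B=\frac12A\Sigma^{-1}$. Evaluating (3) at $(Y,p)$ with $p=\frac12(WY+\Sigma^{-1}w)$ gives, for all $Y,w$,
$$2\langle Y,A_cY+Bw\rangle\le-2\mu|Y|^2+|w|^2-|G^\top Y|^2.\tag{5}$$
The choice $w=B^\top Y$ yields
$$A_c+A_c^\top+BB^\top+GG^\top\preceq-2\mu I,\tag{6}$$
which bounds $B$ and $G$. Put $H=A_c+BB^\top$. Its symmetric part lies between $\pm\frac12(A_c+A_c^\top)$ and its skew part is that of $A_c$, so $\|H\|\le2$.

Now take $p=f(Wx+WY)-f(Wx)$. Assumption 1 gives $|w_k|\le|y_k|$, and $K=A_cY+Bw$. Inequality (6) gives the bound on $\langle Y,K\rangle$. The bounds on $e$ follow from $D\ge|w-z|^2$ and $|w-z|\le2\sqrt2|Y|$. ∎

Consider two solutions of (2) with the same input. Let $\xi,\xi_+$ be their differences before and after a step, and $Y_i,K_i$ the differences of their stages and slopes. Lemma 1 supplies $e_i,D_i$ at each stage. We stack stage vectors and let $\mathsf M$ act on the stage index. Expanding the square gives the classical identity
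$$|\xi_+|^2-|\xi|^2=2h\sum_ib_i\langle Y_i,K_i\rangle-h^2\langle K,\mathsf MK\rangle.\tag{7}$$

Define the polynomials
$$\alpha(z)=(I-z\mathsf A)^{-1}\mathbf 1,\qquad \beta(z)=(I-z\mathsf A^\top)^{-1}\mathbf b,\qquad R(z)=1+z\mathbf b^\top\alpha(z).$$
They satisfy
$$R(z)R(-z)-1=z^2\alpha(z)^\top\mathsf M\alpha(-z),\tag{8}$$
$$R(-z)\beta(z)-\operatorname{diag}(\mathbf b)\alpha(-z)=z(I-z\mathsf A^\top)^{-1}\mathsf M\alpha(-z).\tag{9}$$
To check (9), multiply by $I-z\mathsf A^\top$ and use $z\mathsf A\alpha(-z)=\mathbf 1-\alpha(-z)$. Multiplying (9) by $z\mathbf 1^\top$ gives (8).

Since $R$ is a nonconstant polynomial, (8) is not identically zero, so $m$ exists. Evaluating (8) on the imaginary axis gives
$$|R(\mathrm i\theta)|^2=1-\sigma\theta^{2m}+O(\theta^{2m+2}).\tag{10}$$

Finally, uniform exponential decay of differences implies convergence. For a bounded input, the step maps send $0$ to a bounded set. The solutions started from $0$ at times $n_0\to-\infty$ therefore converge to a bounded solution, and the decay makes it unique and GAS.

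## Appendix B: Proof of Theorem 1(a)

### B.1 One-Step Estimates

Here $\mathbf b\ge0$. Since $Y_i=\xi+O(h|\xi|)$, Lemma 1 and (7) give
$$|\xi_+|^2-|\xi|^2\le-h\mu|\xi|^2-h\sum_ib_iD_i-h^2\langle K,\mathsf MK\rangle.\tag{11}$$
The last term is $O(h^2|\xi|^2)$, which settles $r=1$.

**Zero weights with $r=2$.** Substitute $K=\mathbf 1\otimes H\xi+e+O(h|\xi|)$. The term $(\mathbf 1^\top\mathsf M\mathbf 1)|H\xi|^2$ is nonnegative. We have $\mathsf M_{ij}=0$ when $b_i=b_j=0$, and $(\mathsf M\mathbf 1)_i=0$ when $b_i=0$. Every other leading term thus contains some $e_i$ with $b_i>0$, and
$$\langle K,\mathsf MK\rangle\ge-C|\xi|\Big(\sum_i b_iD_i\Big)^{1/2}-Ch|\xi|^2.$$
Completing the square bounds (11) by $(-h\mu+Ch^3)|\xi|^2$.

**Positive weights.** Put $\eta=h^{m-1}H^m\xi$ and $\tau=\nu^\top\mathsf Av$. Solving the stage equations gives
$$K=\sum_{j=0}^{m-2}\mathsf A^j\mathbf 1\otimes h^jH^{j+1}\xi+(I-h\mathsf A\otimes H)^{-1}(v\otimes\eta+e).$$
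The matrix $\mathsf M$ annihilates the first sum. Hence
$$\langle K,\mathsf MK\rangle=\sigma|\eta|^2+2\sum_i\nu_i\langle e_i,\eta\rangle+2h\tau\langle\eta,H\eta\rangle+O(|e|^2+h^2|\eta|^2).\tag{12}$$

If $\sigma>0$, this is at least $-C|e|^2$. The dissipation in (11) absorbs it, leaving $|\xi_+|^2\le(1-h\mu)|\xi|^2$.

If $\sigma<0$, it is at least $-C(|e|^2+|\eta|^2)$, so (11) is at most $(-h\mu+Ch^{2m})|\xi|^2$.

### B.2 The Case $\sigma=0$

We first bound the energy that one neuron can supply in one step.

**Lemma 2.** *For each $\epsilon>0$ there is $C_\epsilon$ with the following property. Let $y_i,z_i,w_i$ be real numbers with $|w_i|\le|y_i|$. Put $d_i=y_i^2+z_i^2-2w_iz_i$ and $q_i^\pm=\pm y_i-z_i$. If $|\sum_i\nu_iq_i^\pm|\le\psi^\pm$ and $0\le a\le\psi^++\psi^-$, then*
$$a\Big|\sum_i\nu_i(w_i-z_i)\Big|\le\epsilon\sum_id_i+\sum_{i,\pm}\big(C_\epsilon a\psi^\pm-(q_i^\pm)^2\big)_+ .$$

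*Proof.* Call the left side $T$, and put $d=\sum_i d_i$ and $\lambda=|\nu|/\epsilon$. We may assume $T>\epsilon d$. Since $T\le a|\nu|\sqrt d$, this gives $\sqrt d\le\lambda a$ and $T\le\epsilon\lambda^2a^2$. Replacing $y$ by $-y$ if needed, we may also assume $\psi^-\ge a/2$.

If some $|q_i^-|\le3\lambda a$, its summand is at least $(C_\epsilon/2-9\lambda^2)a^2$, which exceeds $T$ for large $C_\epsilon$.

Otherwise, $d_i\ge\min_\pm(q_i^\pm)^2$ forces $|q_i^+|\le\sqrt{d_i}\le\lambda a$ for all $i$. Thus $y_iz_i>0$ and $2|z_i|=|q_i^++q_i^-|\ge2\lambda a$. It follows that
$$d_i=(q_i^+)^2+2|z_i||y_i-w_i|,\qquad |y_i-w_i|\le \frac{d_i}{2\lambda a}.$$
Writing $w_i-z_i=q_i^++(w_i-y_i)$ gives $T\le a\psi^++\epsilon d/2$. Hence $T\le2a\psi^+$ and $(q_1^+)^2\le d\le2a\psi^+/\epsilon$. So $T\le(2+2/\epsilon)a\psi^+-(q_1^+)^2$. ∎

Next we sum the exceptional terms over time.

**Lemma 3.** *Let $0<h\le1$ and $Q>0$. If $\varphi\in C^{m+3}[0,1]$ and $|\varphi^{(j)}|\le\Lambda$ for $m\le j\le m+3$, then*
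$$\sum_{0\le nh\le1}\big(Qh^{2m}\Lambda|\varphi^{(m)}(nh)|-\varphi(nh)^2\big)_+\le C_{m,Q}\,h^{2m}\Lambda^2 .$$

*Proof.* Normalize $\Lambda=1$. For a dyadic $\delta\le1$, count the grid points with a positive summand and $\delta/2<|\varphi^{(m)}|\le\delta$. At these points $|\varphi|\le\sqrt{Q\delta}\,h^m$.

Split $[0,1]$ into $O(\delta^{-1/3})$ pieces on which $\varphi^{(m)}$ is within $\delta/8$ of a quadratic polynomial. In each piece, the set where that polynomial has modulus at least $3\delta/8$ consists of at most three intervals. These contain the counted points, and $|\varphi^{(m)}|\ge\delta/4$ on them.

Suppose one such interval contains more than $mJ$ counted points, for an integer $J\ge1$. Choose $m+1$ of them at mutual distances at least $Jh$. The mean value theorem for divided differences gives
$$\frac{\delta}{4\,m!}\le\frac{(m+1)\sqrt{Q\delta}}{J^m},$$
so $J=O(\delta^{-1/2})$. There are therefore $O(\delta^{-5/6})$ counted points, each contributing at most $Qh^{2m}\delta$. The sum over dyadic $\delta$ converges. ∎

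**Modified energy.** Put $V(\xi)=|\xi|^2+\tau h^{2m}|H^m\xi|^2$, which is comparable to $|\xi|^2$. Since $\xi_+=\xi+hH\xi+O(h|e|+h^2|\xi|)$, the increment of the added term cancels the contribution of $\tau$ in (12). With $\underline b=\min_i b_i$ and $\mathbf D_n=\sum_iD_{n,i}$, we obtain
$$V(\xi_{n+1})-V(\xi_n)\le(-h\mu+Ch^{2m+2})|\xi_n|^2-\tfrac12\underline b\,h\mathbf D_n+2hT_n,\tag{13}$$
where
$$T_n=\sum_ka_{n,k}\Big|\sum_i\nu_i(w_{n,i,k}-z_{n,i,k})\Big|,\qquad a_{n,k}=h^m|\langle B_k,H^m\xi_n\rangle|.$$
Here $B_k$ and $G_k$ denote columns of $B$ and $G$.

**Comparison with a linear trajectory.** Consider $N=\lfloor t_0/h\rfloor$ steps, with $t_0\le1$ to be chosen. Divide all differences by $|\xi_0|$, so that $c\le|\xi_n|\le C$ on this window. Put $\mathcal D=h\sum_{n<N}\mathbf D_n$ and
$$\bar Y_i(t)=\alpha_i(hH)e^{t\tilde H}\xi_0,\qquad \tilde H=h^{-1}\log R(hH)=H+O(h).$$
The vectors $\bar Y_i(nh)$ are the stages obtained when all $e_{n,i}$ vanish. By variation of constants and Cauchy–Schwarz, for $n<N$,
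$$|Y_{n,i}-\bar Y_i(nh)|\le Ch\sum_{n'<N}|e_{n'}|\le\Delta:=C\sqrt{t_0\mathcal D}.$$
As $\xi_n=Y_{n,1}$, this also gives
$$H^m\xi_n=\bar Y_i^{(m)}(nh)+O(h+\Delta).\tag{14}$$

Let $\ell_k^\pm=\pm G_k-B_k$, so that $\sum_k\langle\ell_k^\pm,x\rangle^2\le8|x|^2$ for all $x$. Set $\varphi_{ik}^\pm(t)=\langle\ell_k^\pm,\bar Y_i(t)\rangle$. Let $\Lambda_k$ be the largest supremum norm on $[0,1]$ of their derivatives of orders $m,\dots,m+3$, over all $i$ and both signs. The inequality $\sup\phi^2\le2\int_0^1(\phi^2+\phi'^2)$ gives $\sum_k\Lambda_k^2\le C$, independently of the width.

**Summing over neurons and steps.** Since $\sigma=0$, we have $\nu^\top\mathsf A^j\mathbf 1=0$ for all $j<m$. Therefore
$$\sum_i\nu_iY_{n,i}=\tau h^mH^m\xi_n+\rho_n,\qquad|\rho_n|\le C(h^{m+1}+h|e_n|).$$
Apply Lemma 2 to neuron $k$ with $\epsilon=\underline b/8$, $a=a_{n,k}$ and
$$\psi_{n,k}^\pm=(1+|\tau|)h^m|\langle\ell_k^\pm,H^m\xi_n\rangle|+|\langle\ell_k^\pm,\rho_n\rangle|.$$
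Its hypotheses hold because $q_i^\pm=\langle\ell_k^\pm,Y_{n,i}\rangle$ and $\ell_k^++\ell_k^-=-2B_k$.

In the summand for stage $i$, replace $H^m\xi_n$ by $\bar Y_i^{(m)}(nh)$ and drop $\rho_n$. By (14) and Cauchy–Schwarz over $k$, the products $a_{n,k}\psi_{n,k}^\pm$ change in total by at most
$$C\big(h^{2m}(h+\Delta)+h^{m+1}|e_n|\big)\le C\big(h^{2m+1}+\Delta^2+h\mathbf D_n\big).$$
After the replacement, the factor $a$ is at most $h^m\Lambda_k$. Also $q^2\ge\frac12\varphi^2-(q-\varphi)^2$, and the last terms sum over $k$ to at most $8\Delta^2$. Thus, for a constant $Q$,
$$T_n\le\tfrac18\underline b\,\mathbf D_n+C(h^{2m+1}+\Delta^2+h\mathbf D_n)+\sum_{k,i,\pm}\Big(Qh^{2m}\Lambda_k\big|(\varphi_{ik}^\pm)^{(m)}(nh)\big|-\varphi_{ik}^\pm(nh)^2\Big)_+ .$$
Lemma 3 now yields
$$h\sum_{n<N}T_n\le\big(\tfrac18\underline b+Ch+Ct_0^2\big)\mathcal D+Ch^{2m+1},$$
with $C$ independent of $t_0$.

Choose $t_0$, and then $h_0\le t_0/2$, so that the bracket is at most $\underline b/4$. Summing (13) and undoing the normalization gives
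$$V(\xi_N)-V(\xi_0)\le(-c\mu+Ch^{2m+1})|\xi_0|^2.$$
This holds on every window. Differences therefore decay exponentially once $\mu/h^{2m+1}$ exceeds a constant, which completes the proof of (a). ∎

### B.3 The Constant for Kutta's Method

Put $U=K_3-K_1$, $U'=K_1-2K_2+K_3$ and $\tilde e=e_1-2e_2+e_3$. The tableau gives
$$\langle K,\mathsf MK\rangle=\tfrac1{12}|U|^2-\tfrac19|U'|^2,\qquad U'=hH(U-U')+\tilde e.$$
By Cauchy–Schwarz, $|\tilde e|^2\le18\sum_i b_i|e_i|^2\le36\sum_i b_iD_i$. Hence
$$(1-2h)^2|U'|^2\le(2h|U|+|\tilde e|)^2\le(48h^2+36h)\Big(\tfrac1{12}|U|^2+\tfrac1h\sum_ib_iD_i\Big).$$
For $h\le1/9$ we have $48h^2+36h\le9(1-2h)^2$. Lemma 1, (7) and $Y_1=\xi$ then give $|\xi_+|^2\le(1-h\mu/3)|\xi|^2$.

## Appendix C: Proof of Theorem 1(b)

### C.1 Models and Inputs

We use the models
$$F(x)=(S-\mu I)x-\gamma\sum_kp_k\tanh(p_k^\top x),\qquad S^\top=-S,\tag{15}$$
with no more neurons than states. They satisfy the LMI in (3) with $P=I$ and $\Gamma=\gamma I$. We take $\gamma=1/12$, $\|S\|\le1/4$, $\mu\le1/4$, and at most three vectors with $|p_k|<2$. Then $L=1$ is admissible. Write $\varepsilon=h\gamma$ and $Z=hS$.

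A *schedule* of period $N$ assigns to each neuron one stage and a set of steps. The neuron is *on* at that stage of those steps. Let $\Psi_\mu$ be the $N$-step propagator of the linear scheme with stage matrices $S-\mu I-\gamma\sum_{k\text{ on}}p_kp_k^\top$. Each step matrix is $I+O(h)$ and changes by $O(h\mu)$ with $\mu$, so
$$\|\Psi_\mu-\Psi_0\|\le C\mu Nh\,e^{CNh}.\tag{16}$$

**Lemma 4.** *Suppose a model (15), with any $\gamma,\mu>0$, has a schedule for which $\Psi_\mu$ has spectral radius greater than one. Then (2) has an unstable periodic solution for some periodic input array. If the $p_k$ are linearly dependent, an arbitrarily small perturbation of them is made first. The array can be generated by applying the same RK method to a smooth autonomous equation $\dot u=\phi(u)$, with a smooth $g$.*

*Proof.* The spectral condition is open, so we may take the $p_k$ linearly independent.

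The rows of $\mathsf A$ are distinct, so we can choose scalar slopes $\hat K_1,\dots,\hat K_{s-1}$ for which the offsets $o_i=h\sum_ja_{ij}\hat K_j$ are distinct. Assumption 2 gives $b_s\ne0$. The last slope can therefore send the next grid value anywhere without changing the current stages. So every periodic scalar sequence $\chi_n$ has periodic slopes that produce the stages $\chi_n+o_i$.

For a neuron assigned to stage $i$, take $\chi_n=-o_i$ on its steps and $\chi_n=1+\max_j|o_j|$ otherwise. Its stage values vanish exactly where it is on. Combine these scalar sequences along vectors dual to the $p_k$, and multiply by $\lambda>0$. Define each stage input as the prescribed slope minus $F(X_{n,i})$. This gives a periodic solution of (2).

Along this solution, $\tanh'(p_k^\top X_{n,i})$ equals $1$ where the neuron is on and tends to $0$ elsewhere as $\lambda\to\infty$. The derivative of the period map thus tends to $\Psi_\mu$, and the solution is unstable for large $\lambda$.

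For the last claim, use the scalar construction with $u_0,\dots,u_{N-1}$ so far apart that all $Ns$ stage values are distinct. Choose $\phi$ and $g$ to interpolate the required slopes and inputs at those values. ∎

If $\mu=0$ and only the neuron $p$ is on in a step, at stage $i$, then the step matrix is
$$R(Z)-\varepsilon\beta_i(Z)pp^\top\alpha_i(Z).\tag{17}$$
This is exact, because an explicit stage does not depend on its own slope.

**Lemma 5.** *Fix $b',b''>0$ and a nonzero $\mathbf n\in\mathbb R^3$. There is $c>0$ with the following property. Let $0<\varepsilon,\delta\le c$, and let $q_1,q_2,\tilde q_1,\tilde q_2$ have norm at most $2$ and satisfy*
$$|q_1\times q_2+\delta\mathbf n|\le c\delta,\qquad|\tilde q_1\times\tilde q_2-\delta\mathbf n|\le c\delta.$$
*Then every real matrix $\Psi$ within $c\varepsilon\delta^2$ of $\mathcal E=(I-\varepsilon b''\tilde q_2q_2^\top)(I-\varepsilon b'\tilde q_1q_1^\top)$ has a real eigenvalue greater than one.*

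*Proof.* The matrix $X=I-\mathcal E$ has rank at most two and norm $O(\varepsilon)$. Its adjugate is
$$\operatorname{adj}X=\varepsilon^2b'b''(q_1\times q_2)(\tilde q_1\times\tilde q_2)^\top,$$
whose trace is at most $-\frac12b'b''|\mathbf n|^2\varepsilon^2\delta^2$. Take $t=c'\varepsilon\delta^2$ with $c'$ small and fixed, and put $X_t=tI+X$. Then
$$\det X_t=t\,(t^2+t\operatorname{tr}X+\operatorname{tr}\operatorname{adj}X)\le-c''\varepsilon^3\delta^4,$$
$$\operatorname{adj}X_t=\operatorname{adj}X+t\big((\operatorname{tr}X)I-X\big)+t^2I=O(\varepsilon^2\delta^2).$$
For $\Theta=\mathcal E-\Psi$,
$$\det(X_t+\Theta)-\det X_t=\operatorname{tr}(\Theta\operatorname{adj}X_t)+\operatorname{tr}(X_t\operatorname{adj}\Theta)+\det\Theta=O(c\,\varepsilon^3\delta^4).$$
For small $c$ we get $\det((1+t)I-\Psi)<0$. So $\Psi$ has a real eigenvalue above $1+t$. ∎

### C.2 The Five Constructions

By Lemma 4, it suffices to make the spectral radius of $\Psi_\mu$ exceed one. Let $\mathsf J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

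**(i) A negative weight $b_i$.** Take one state, $S=0$, $p=1$ and $N=1$, with the neuron on at stage $i$. Then $\Psi_\mu=1+\varepsilon|b_i|+O(h\mu)>1$ for $\mu\le c$.

**(ii) $\sigma<0$.** Take $S=\mathsf J/4$, $N=1$, and no neuron on. By (10), the spectral radius is at least $1+ch^{2m}-Ch\mu$. This exceeds one for $\mu\le c'h^{2m-1}$. The argument also covers zero weights with $\mathbf 1^\top\mathsf M\mathbf 1<0$, where $m=1$.

**(iii) Nonnegative weights, some zero.** Assumption 2 gives stages $i,j$ with $b_i=0$, $b_j>0$ and $a=a_{ji}\ne0$. Take $S=0$, $N=2$ and
$$p_1=(1,1,0),\qquad p_2=(1,0,0),\qquad p_3=(1,-\varepsilon a/2,0).$$
In the first step, turn on $p_1$ at stage $i$ and $p_2$ at stage $j$. In the second, turn on $p_3$ at stage $j$. Then
$$\Psi_0=(I-\varepsilon b_jp_3p_3^\top)\big(I-\varepsilon b_jp_2(p_2-\varepsilon ap_1)^\top\big).$$
Lemma 5 applies with $\delta=\varepsilon$ and $\mathbf n=(0,0,-a/2)$. By (16), instability follows for $\mu\le ch^2$.

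**(iv) A stage with $b_i=0$ and $a=(\mathsf M\mathbf 1)_i\ne0$.** Here $\beta_i(z)=az+O(z^2)$. Fix a small $\omega>0$, and let $N$ be the least multiple of four with $N\ge2\pi/(h\omega)$. Since $\arg R(\mathrm i\theta)=\theta+O(\theta^3)$, we can choose $\theta=(2\pi/N)(1+O(h))$ with
$$N\arg R(\mathrm i\theta)=2\pi+\pi\varepsilon a/4.$$
Take $Z=\theta\mathsf J$ and $p=(1,0)$, on at stage $i$ during the first $N/4$ steps.

For $n\le N$ we have $|R(\mathrm i\theta)|^n=1+O(\theta)$. Conjugating (17) by powers of $R(Z)$ and passing to a Riemann sum gives
$$\Psi_0=R(Z)^N\Big(I-\varepsilon a\,\mathsf J\int_0^{\pi/2}p(\phi)p(\phi)^\top d\phi+O(h^2)\Big),\qquad p(\phi)=(\cos\phi,-\sin\phi).$$
The integral has diagonal entries $\pi/4$ and off-diagonal entries $-1/2$. Its diagonal part cancels the residual rotation of $R(Z)^N$, leaving
$$\Psi_0=I+\tfrac12\varepsilon a\operatorname{diag}(-1,1)+O(h\omega+h^2).$$
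For small $\omega$ and $h$, (16) gives instability when $\mu\le ch$.

**(v) Positive weights and $\sigma=0$.** By (8) and (9),
$$t_i(z):=\frac{\beta_i(z)}{b_iR(z)\alpha_i(-z)}=1+\chi_iz^m+O(z^{m+1}),\qquad\chi_i=(-1)^{m-1}\nu_i/b_i.$$
Since $\mathbf 1^\top\nu=0$ and $\nu\ne0$, there are stages $i,j$ with $\chi_i\ne\chi_j$.

Fix a small $\omega>0$ and put $N=\lceil2\pi/(h\omega)\rceil$. Choose $\theta\asymp h\omega$ with $\arg R(\mathrm i\theta)=2\pi/N$. In $\mathbb R^3$ take $Z=\theta\mathsf J_3$, where $\mathsf J_3=\operatorname{diag}(\mathsf J,0)$. By (10),
$$R(Z)^N=I+O(\theta^{2m+1}),\qquad R(Z)^\top R(Z)=I+O(\theta^{2m+2}).$$
Set
$$q_1=(1,0,1)/\sqrt2,\qquad q_2=q_1-\tfrac12(\chi_j-\chi_i)Z^mq_1,$$
$$p_1=\alpha_i(-Z)^{-1}q_1,\qquad p_2=\alpha_j(-Z)^{-1}R(-Z)^{-1}q_2.$$
Turn on $p_1$ at stage $i$ of step $0$, and $p_2$ at stage $j$ of step $1$. Formula (17) gives
$$\Psi_0=R(Z)^N\mathcal E,\qquad \mathcal E=(I-\varepsilon b_j\tilde q_2q_2^\top)(I-\varepsilon b_i\tilde q_1q_1^\top),$$
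where $\tilde q_1=t_i(Z)q_1$ and $\tilde q_2=t_j(Z)\big(R(Z)^\top R(Z)\big)^{-1}q_2$.

The expansion of $t_i$ and $t_j$ shows that
$$\tilde q_2-\tilde q_1=\tfrac12(\chi_j-\chi_i)Z^mq_1+O(\theta^{m+1}).$$
The vector $\mathbf n=\frac12(\chi_j-\chi_i)\,q_1\times\mathsf J_3^mq_1$ is nonzero, and
$$q_1\times q_2=-\theta^m\mathbf n,\qquad\tilde q_1\times\tilde q_2=\theta^m\mathbf n+O(\theta^{m+1}).$$
So Lemma 5 applies with $\delta=\theta^m$. By (16),
$$\|\Psi_\mu-\mathcal E\|\le C\theta^{2m+1}+C_\omega\mu,$$
with $C$ independent of $\omega$. Since $\theta/\varepsilon=O(\omega)$, a small fixed $\omega$ makes the first term at most half the tolerance $c\varepsilon\theta^{2m}$ of Lemma 5. The second is at most the other half when $\mu\le c'h^{2m+1}$.

These five constructions cover every case of Definition 3 with $r<\infty$. ∎

## Appendix D: Proof of Theorem 2

By the proof of Lemma 1, the difference of two solutions satisfies
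$$\rho(E)\xi_n=h\varsigma(E)(A_c\xi_n+Bw_n),\qquad|w_n|\le|G^\top\xi_n|.$$
By (6), the eigenvalues of $hA_c$ lie in the assumed half-disc. The transfer function
$$\mathcal T(\zeta)=h\varsigma(\zeta)G^\top\big(\rho(\zeta)I-h\varsigma(\zeta)A_c\big)^{-1}B$$
is therefore analytic on $|\zeta|\ge1$. It vanishes at infinity and wherever $\varsigma(\zeta)=0$ in that region.

At the other points, $\mathcal T=G^\top(\lambda I-A_c)^{-1}B$ with $\lambda=\rho(\zeta)/(h\varsigma(\zeta))$. The hypothesis forces $\operatorname{Re}\lambda\ge0$ or $|\lambda|>\varrho/h\ge3$. In the first case, apply (5) to the real and imaginary parts of $Y=(\lambda I-A_c)^{-1}Bw$. This gives $|G^\top Y|^2\le|w|^2-2\mu|Y|^2$, so $\|\mathcal T\|<1$. In the second case, $\|\mathcal T\|\le2/(|\lambda|-1)<1$.

By compactness there are $\vartheta,q<1$ such that, on $|\zeta|\ge\vartheta$, the linear recursion has no characteristic roots and $\|\mathcal T\|\le q$. Use the $\ell^2$ norm with weight $\vartheta^{-n}$ on any finite horizon. Causality and Parseval's identity give
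$$\|w\|\le\|G^\top\xi\|\le q\|w\|+C'\max_{0\le j<\deg\rho}|\xi_j|,$$
where $C'$ may depend on the model and $h$, but not on the input or the horizon. Hence $w_n$, and then $\xi_n$, decay at a uniform exponential rate.

Ghrist, Fornberg and Reeger [13] prove that the stability regions of the Adams–Bashforth methods of orders $3,4,7,8,11,12,\dots$ contain an imaginary interval around zero. Near $z=0$, all characteristic roots of such a method are small except the principal one, $\zeta(z)=1+z+O(z^2)$. Its modulus is strictly increasing in $\operatorname{Re}z$ there. The imaginary interval therefore yields the required half-disc. ∎
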